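# A Matching Lower Bound for Multilayer Topological Planar Routing with a Large Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the $k$-layer topological planar routing problem, one selects nets of largest total weight such that each is wired within one of $k$ layers and no wires cross. For every fixed number $b$ of blocks, the iterative-peeling algorithm of Cong, Hossain, and Sherwani obtains $1-1/e\approx 63.2\%$ of the optimum in polynomial time. We show that no larger constant can be guaranteed for all fixed $b$ unless P = NP. All our lower bounds use multiterminal nets and take $k$ as part of the input. For some constant $c>0$ and every sufficiently large fixed $b$, it is NP-hard to exceed the ratio $1-1/e+b^{-c}$, even with unit weights. It is also NP-hard to approximate the number of layers needed for all the nets within a factor smaller than $c\ln b$. Both bounds are tight, up to the value of $c$, for unit-weight nets that each touch at least three blocks. For weighted nets in switchboxes and channels, every constant ratio above $0.76803\ldots$ is NP-hard to achieve.

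## I. INTRODUCTION

When a chip has several metal layers, it is desirable to keep as many nets as possible on a single layer each, since such nets need no vias along their routes. The *$k$-layer topological planar routing problem* ($k$-TPR) asks for the heaviest set of nets that can be wired in this way. Cong, Hossain, and Sherwani [4] proposed to fill the layers one at a time, each with a heaviest planar subset of the unrouted nets. They proved that this *iterative-peeling* algorithm has performance ratio at least $1-1/e$. With the single-layer algorithm of Liao, Lee, and Sarrafzadeh [11], it runs in polynomial time whenever the number of blocks is fixed. Their work raises three questions.

1) Can another algorithm, also polynomial for each fixed number of blocks, guarantee a larger constant?

2) Their experiments needed many layers to finish the last nets. Can one always come within an absolute constant factor of the minimum number of layers?

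3) How large a ratio can one hope for in switchboxes and channels, which have no blocks?

Earlier hardness results for $k$-TPR concern exact solutions. The switchbox problem is NP-hard for two layers [14] and for every larger number of layers [5]. With an unbounded number of blocks even one layer is NP-hard [11], so it is for a fixed number of blocks that the guarantee of [4] should be tested. We know of no published constant inapproximability bound in that case.

Results on related problems point in both directions. Cáceres *et al.* [3] showed that the greedy ratio is attained when a partial order is covered by $k$ chains, although that problem can be solved exactly. DeHaan and Friggstad [6] gave an approximation scheme for $k$-colorable subgraphs of chordal graphs. On the other hand, Feige [9] proved that $1-1/e$ is optimal for maximum coverage by arbitrary sets. Bhore, Chan, and Manurangsi [2] carried his bound over to unit boxes in a large constant dimension.

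In this paper, we answer the first two questions negatively and give an explicit limit for the third, assuming P ≠ NP. Table I lists the bounds.

**TABLE I.** Bounds for multiterminal nets, with $k$ part of the input. Where blocks are present, $b$ is fixed and sufficiently large, and $c>0$ is an absolute constant.

| Problem | Iterative peeling | Limit unless P = NP |
|---|---|---|
| Switchboxes and channels, weighted | $1-1/e$ [4] | $0.76803\ldots$ |
| $b$ blocks, weighted or unit weights | $1-1/e$ [4] | $1-1/e+b^{-c}$ |
| $b$ blocks, unit weights, each net on at least three blocks | $1-1/e+\Omega(1/b)$ | $1-1/e+b^{-c}$ |
| Same class, number of layers for all nets | factor $1+\ln 2b$ | factor $c\ln b$ |

Section II gives the definitions. Section III prepares two covering problems, and Section IV turns them into routing problems. Section V proves the two new guarantees for iterative peeling in Table I. Section VI lists open questions.

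## II. FORMULATION OF THE PROBLEM

We use the model of [4]. A *routing region* is a rectangle from which the interiors of $b$ disjoint rectangles, the *blocks*, have been removed. The blocks do not touch the external boundary. The *nets* are disjoint sets of boundary points, called *terminals*, and each net has a positive weight. A *switchbox* has $b=0$. A *channel* is a switchbox whose terminals lie on its upper and lower sides; our channels have no exits.

A set of nets is a *planar subset* if its nets can be drawn as pairwise disjoint trees in the region, where each tree has the terminals of its net as leaves and otherwise avoids the boundary. There are no capacity constraints. A *$k$-planar subset* is a union of at most $k$ planar subsets, and $k$-TPR asks for one of maximum weight. An algorithm has *performance ratio* $\beta$ if it always obtains at least $\beta$ times that weight.

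Two nets *alternate* if some boundary component carries terminals $p,q,p',q'$ in this cyclic order, with $p,p'$ in one net and $q,q'$ in the other. We use two standard topological facts.

**(T1)** A planar subset contains no two alternating nets. This follows from the Jordan curve theorem.

**(T2)** Planarity depends only on the clockwise order of the terminals on each boundary component, because regions with the same orders are related by a homeomorphism preserving the terminals. To exhibit a routing, we may therefore choose the sizes and positions of the blocks freely.

Our reductions start from *label cover*. An instance is a simple bipartite graph with sides $V$ and $Z$, two alphabets $\Sigma$ and $\Gamma$, and a surjection $\pi_{vz}:\Sigma\to\Gamma$ for each edge $vz$. Every $v\in V$ has degree $d$ and every $z\in Z$ has degree $D$. A labeling $\sigma$ maps $V$ to $\Sigma$ and $Z$ to $\Gamma$. It *satisfies* $vz$ if $\pi_{vz}(\sigma(v))=\sigma(z)$.

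**Fact** (PCP theorem [1] and parallel repetition [13]; see [9]). *There is a constant $c_0$ such that for every $\delta\in(0,1/2]$ there is an integer $Q$, $2\le Q\le\delta^{-c_0}$, with the following property. For instances with $d,D,|\Sigma|,|\Gamma|\le Q$, it is NP-hard to distinguish the YES case, in which some labeling satisfies every edge, from the NO case, in which every labeling satisfies at most a fraction $\delta$ of the edges.*

## III. OVERVIEW OF OUR REDUCTIONS

For general regions, we want the nets to be the elements of a hard covering problem, and the planar subsets to be exactly the subsets of its sets. There are two obstacles. First, every unwanted combination of nets must be excluded with a number of blocks that does not grow with the input. Second, the wanted combinations must remain planar, although three nets touching the same three blocks already form a $K_{3,3}$. We overcome both by using a set system of bounded degree without short cycles. The switchbox reduction needs only the first of the two systems constructed below.

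Throughout, $\eta\le 1/10$ is the reciprocal of a fixed integer. We apply the Fact with $\delta=\eta^4$, so $Q\le\eta^{-4c_0}$. Families of sets are indexed, and sets with different indices count as distinct.

Let $\partial z$ denote the set of vertices adjacent to $z$. For $z\in Z$, the *bundle* $U_z$ consists of all pairs $(z,x)$, where $x$ is a function from $\Gamma$ to $\partial z$. The *base system* has universe $U=\bigcup_z U_z$ and the sets
$$S_{v,a}=\{(z,x): v\in\partial z,\ x(\pi_{vz}(a))=v\},\qquad v\in V,\ a\in\Sigma .$$
It has the following properties.

**(B1)** Every set has $r=dD^{|\Gamma|-1}$ elements, and $|U|=r|V|$, since $d|V|=D|Z|$.

**(B2)** Every element lies in at least one and at most $Q^2$ sets.

**(B3)** A set meets at most $Q$ bundles. A bundle meets at most $Q^2$ sets, and these sets together meet at most $dD\le Q^2$ bundles.

**(B4)** In the YES case, $|V|$ of the sets partition $U$. Indeed, if $\sigma$ satisfies every edge, then $(z,x)\in S_{v,\sigma(v)}$ exactly when $v=x(\sigma(z))$.

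Given a number $y_S\in[0,1]$ for each set $S$, let
$$\mu_z(y)=\frac1{|U_z|}\sum_{u\in U_z}\ \prod_{S\ni u}(1-y_S),\qquad \mu(y)=\frac1{|Z|}\sum_{z\in Z}\mu_z(y).$$
The bundles have equal size, so $\mu(y)$ is also the average of the product over all $u\in U$.

**Lemma 1:** *In the NO case, if $\sum_S y_S\le\lambda|V|$, then $\mu(y)\ge e^{-\lambda}-\eta$.*

*Proof:* If $1+\lambda>1/\eta$, then $e^{-\lambda}\le 1/(1+\lambda)<\eta$ and there is nothing to prove. Assume $1+\lambda\le1/\eta$. Write $y_{v,a}$ for the number given to $S_{v,a}$, and put $Y_v=\sum_a y_{v,a}$. Define
$$p_{vz}(\gamma)=1-\prod_{a:\ \pi_{vz}(a)=\gamma}(1-y_{v,a}),\qquad p_z(\gamma)=\frac1D\sum_{v\in\partial z}p_{vz}(\gamma).$$
The values $x(\gamma)$ of a uniformly random function $x$ are independent, so
$$\mu_z(y)=\prod_{\gamma\in\Gamma}(1-p_z(\gamma)).$$

Let $\Lambda_z=\sum_\gamma p_z(\gamma)$, and let $m_z=p_z(\gamma_z)$ be the largest term of this sum. We claim that
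$$\mu_z(y)\ge e^{-\Lambda_z}-m_z. \tag{3.1}$$
This is trivial if $m_z=1$. Otherwise $1-p\ge e^{-p/(1-m_z)}$ for $0\le p\le m_z$. Together with the weighted inequality of arithmetic and geometric means, this gives
$$e^{-\Lambda_z}\le\mu_z(y)^{1-m_z}\le(1-m_z)\mu_z(y)+m_z,$$
and (3.1) follows.

By the union bound,
$$p_{vz}(\gamma)\le\sum_{a:\ \pi_{vz}(a)=\gamma}y_{v,a}. \tag{3.2}$$
Hence $\Lambda_z$ is at most the average of $Y_v$ over $\partial z$. By regularity, the average of $\Lambda_z$ over $Z$ is at most $\lambda$. Convexity and (3.1) now give $\mu(y)\ge e^{-\lambda}-\bar m$, where $\bar m$ is the average of $m_z$.

To bound $\bar m$, give each $z$ the label $\gamma_z$. Give each $v$ with $Y_v\le\eta^{-2}$ a random label, choosing each $a$ with probability at least $\eta^2y_{v,a}$. Label the other vertices arbitrarily; by Markov's inequality they carry at most a fraction $\lambda\eta^2$ of the edges. By (3.2), each remaining edge $vz$ is satisfied with probability at least $\eta^2p_{vz}(\gamma_z)$. The numbers $p_{vz}(\gamma_z)$ are at most 1, and their average over all edges is $\bar m$. Therefore
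$$\eta^4=\delta\ge\eta^2(\bar m-\lambda\eta^2),$$
so $\bar m\le(1+\lambda)\eta^2\le\eta$. □

Two distinct elements of a set system are *neighbors* if some set contains both. A *short cycle* is either

- two distinct elements and two distinct sets that each contain both, or
- three distinct elements $u,u',u''$ and three distinct sets $A\supseteq\{u,u'\}$, $B\supseteq\{u',u''\}$, $C\supseteq\{u'',u\}$.

A system is *$\Delta$-sparse* if it has no short cycle, and every element lies in some set and has at most $\Delta$ neighbors.

**Lemma 2:** *Let $\Delta=Q^5/\eta^3$. In deterministic polynomial time we can construct an integer $k$ and a $\Delta$-sparse system on a nonempty universe $U'$ with the following properties. In the YES case, $k$ sets cover $U'$. In the NO case, for every $k'$, any $k'$ sets miss at least $(e^{-k'/k}-5\eta)|U'|$ elements.*

*Proof:* Let
$$t=Q^2/\eta^2,\qquad h=2Q^8t^2/\eta,\qquad M=th,\qquad k=h|V|.$$
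The new sets are *copies* $(S,i)$, $1\le i\le h$, of the base sets. The new elements are *samples*. For each $z$ we draw a *batch* of $M$ samples, all independently. To draw one, choose $u\in U_z$ uniformly, choose an independent uniform index $i_S$ for each $S\ni u$, and place the sample in the copies $(S,i_S)$.

For a family $F$ of copies, let $y^F_S$ be the fraction of the copies of $S$ that belong to $F$. A sample of batch $z$ is missed by $F$ with probability $\mu_z(y^F)$. Call the batch *bad* if some $F$ misses fewer than $(\mu_z(y^F)-\eta)M$ of its samples. By (B3), at most $Q^2h$ copies are relevant to the batch. By Hoeffding's inequality, it is bad with probability at most
$$2^{Q^2h}e^{-2\eta^2M}=(2/e^2)^{Q^2h}\le e^{-h}\le\eta .$$

Call a sample *faulty* if it has more than $\Delta$ neighbors or belongs to a short cycle. Fix a sample $s$ and condition on its random choices. At most $QM$ samples can fall in any given copy. Thus the expected number of other samples in a given copy is at most $QM/h=Qt$. The expected number lying in both of two given distinct copies is at most $QM/h^2=Qt/h$. We obtain three estimates.

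- The expected number of neighbors of $s$ is at most $Q^2\cdot Qt=\eta\Delta$.
- The expected number of two-element cycles through $s$ is at most $Q^4\cdot Qt/h$.
- For a three-element cycle, choose $A$ and $C$ containing $s$, then $s'\in A$, then $B\ne C$ containing $s'$, and finally, conditioning also on $s'$, a sample in $B\cap C$. The expected number is at most $Q^4\cdot Qt\cdot Q^2\cdot Qt/h$.

The last two bounds sum to at most $2Q^8t^2/h=\eta$. By Markov's inequality, $s$ is faulty with probability at most $2\eta$. Hence
$$\Psi=(\text{number of faulty samples})+M\cdot(\text{number of bad batches})$$
has expectation at most $3\eta M|Z|$.

All other samples in a short cycle through $s$ are neighbors of $s$. By (B3), the contribution of one batch to $\Psi$ therefore depends on at most $Q^2$ batches. Each batch has a number of outcomes bounded in terms of $\eta$, so conditional expectations of $\Psi$ can be computed exactly in polynomial time. Fix the batches one at a time without increasing the conditional expectation. This yields $\Psi\le3\eta M|Z|$. Delete the faulty samples and let $U'$ be the rest. The resulting system is nonempty and $\Delta$-sparse.

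In the YES case, the $k$ copies of the sets in (B4) cover $U'$. In the NO case, a family $F$ of $k'$ copies has $\sum_S y^F_S=(k'/k)|V|$. By Lemma 1, the number of elements of $U'$ that it misses is at least
$$(\mu(y^F)-\eta)M|Z|-\Psi\ \ge\ (e^{-k'/k}-5\eta)M|Z|.$$
Since $|U'|\le M|Z|$, the lemma follows. □

## IV. CONSTRUCTING HARD ROUTING PROBLEMS

### A. Hard Problems for Switchboxes and Channels

Without blocks, we represent each set by a heavy net that shuts the elements outside the set out of its layer. A layer can escape this restriction by omitting the heavy net, so we must also limit what such a layer can hold.

Let $\rho=0.76803\ldots$ be the positive root of $e^{-\rho}=2(1-\rho)$, and let $\alpha=2\rho-1$. Start from the base system and put $k=|U|=r|V|$. For each set $S$, take $r$ copies $(S,i)$, $i\in\mathbb Z_r$, and fix a bijection $\nu_S:S\to\mathbb Z_r$. By (B1) and (B2), we can greedily color the sets with $g=rQ^2$ colors so that intersecting sets have different colors. Write $\chi(S)$ for the color of $S$.

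For each vector $\theta\in\mathbb Z_r^g$, create $1/\eta$ *slots*. The number of slots is the constant $T=r^g/\eta$. In a slot with vector $\theta$, the copy $(S,i)$ *points at* the unique $u\in S$ with
$$\nu_S(u)+\theta_{\chi(S)}=i .$$
The sets containing a given $u$ have different colors. In a uniformly random slot, the indices of their copies pointing at $u$ are therefore independent and uniform.

Let $F$ be a family of $pk$ copies, and again let $y^F_S$ be the fraction of the copies of $S$ in $F$. Then $F$ points at exactly $(1-\mu(y^F))kT$ of the $kT$ pairs (slot, element). Since $\sum_Sy^F_S=p|V|$, Lemma 1 shows that in the NO case this number is at most
$$(1-e^{-p}+\eta)\,kT. \tag{4.1}$$

Each pair (slot, element) becomes a *light net* of weight 1. Each copy becomes a *heavy net* of weight $\lceil\alpha T\rceil\le(\alpha+\eta)T$. All terminals go on the lower side of a channel, in the following order.

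First list one terminal of every heavy net, and then a second terminal of every heavy net in the same order. After these come $T$ disjoint intervals, one per slot. Write $U=\{u_1,\dots,u_k\}$ and give each interval its own coordinates. The light net of $u_j$ has terminals at $j$ and $k+j$. Each heavy net pointing at $u_j$ in this slot receives one terminal in $(j-\frac12,\,j)$ and one in $(k+j,\,k+j+\frac12)$.

This order has four consequences.

1) Any two heavy nets alternate.

2) Any two light nets of the same slot alternate.

3) A heavy net alternates with every light net at which it does not point. Suppose it points at $u_j$ in some slot, with terminals $P<P'$ there. If $j'<j$, then $j'<P<k+j'<P'$. If $j'>j$, then $P<j'<P'<k+j'$.

4) A heavy net and the $T$ light nets at which it points form a planar subset. No terminal of these nets lies between the two terminals of one of these light nets. We may thus draw the light nets as disjoint arcs and connect the heavy net above them.

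In the YES case, take the $k$ copies of the sets in (B4), one per layer. They point at every light net, so by 4) the optimum is at least
$$(\alpha+1)kT=2\rho\,kT .$$

In the NO case, partition any $k$-planar subset into $k$ layers, and suppose that $pk$ layers contain a heavy net. By 1), each of them contains exactly one. By 3), the total number of light nets in these layers is bounded by (4.1). By 2), every other layer contains at most $T$ light nets. Since $1-\alpha=e^{-\rho}$, the total weight divided by $kT$ is at most
$$(\alpha+\eta)p+(1-e^{-p}+\eta)+(1-p)\ \le\ 2-(e^{-\rho}p+e^{-p})+2\eta .$$
The convex function $e^{-\rho}p+e^{-p}$ is smallest at $p=\rho$, where it equals $e^{-\rho}(1+\rho)=2(1-\rho^2)$. The optimum is therefore at most $(2\rho^2+2\eta)kT$.

The quotient of the two bounds is $\rho+\eta/\rho$. As $\eta$ can be chosen arbitrarily small, we have proved the following.

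**Theorem 1:** *For every fixed $\varepsilon>0$, it is NP-hard to achieve performance ratio $\rho+\varepsilon$ for weighted $k$-TPR with multiterminal nets in channels, and hence in switchboxes, when $k$ is part of the input. Two distinct weights suffice. These weights and the number of terminals per net are bounded in terms of $\varepsilon$.* □

### B. Hard Problems for General Routing Regions

Unlike a heavy net, a block is present in every layer. This allows us to reproduce a sparse set system exactly.

**Lemma 3:** *Given a $\Delta$-sparse set system, $\Delta\ge2$, we can construct in polynomial time a routing problem with at most $2\Delta^8$ blocks and one net per element, such that a nonempty set of nets is planar if and only if it is contained in a set of the system. Every net touches at least three blocks and has two terminals on each block that it touches.*

*Proof:* A single net is always planar, and every element lies in a set. It therefore suffices to treat sets of at least two nets, and we discard all sets of the system with fewer than two elements. Two neighbors have exactly one common set. Each set has at most $\Delta+1$ elements and each element lies in at most $\Delta$ sets, so each set meets at most $\Delta^2-1$ others.

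We use two greedy colorings.

- The coloring $\varphi$ of the elements uses colors $1,\dots,q$, where $q=\Delta^2+1$. Distinct elements receive different colors if they are neighbors or have a common neighbor.
- The coloring $\psi$ of the sets uses colors $1,\dots,q'$, where $q'=\Delta^4$. Distinct sets receive different colors if they intersect or both intersect a third set.

If $u$ has a neighbor of color $j$, that neighbor is unique, and we let $\kappa(u,j)$ be the color of their common set. Otherwise we let $\kappa(u,j)=0$.

*The blocks.* A block is specified by disjoint ordered *groups* of nets $G_1,\dots,G_m$. The terminals around it, named by their nets, are in clockwise order
$$G_1,\ G_2,\ \dots,\ G_m,\ G_1^{R},\ G_2^{R},\ \dots,\ G_m^{R},$$
where $G^R$ is $G$ reversed. For example, the groups $(1,2,3)$ and $(4,5)$ give the order $1\,2\,3\,4\,5\,3\,2\,1\,5\,4$. Nets from different groups alternate, while the nets of one group are nested. There are two kinds of blocks.

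- For $1\le\ell\le q'$, the *hub* $H_\ell$ has as its groups the sets of color $\ell$. These sets are disjoint.
- For $1\le i,j\le q$ and $0\le\ell\le q'$, the *guard* $K_{ij\ell}$ has a one-element group for each member of
$$\{u:\varphi(u)=i,\ \kappa(u,j)=\ell\}\ \cup\ \{v:\varphi(v)=j,\ v\text{ lies in no set of color }\ell\}. \tag{4.2}$$

There are $q'+q^2(q'+1)\le2\Delta^8$ blocks, and no terminals lie on the external boundary. Each net $u$ touches the guard with indices $\varphi(u),j,\kappa(u,j)$ for every $j$, and hence at least $q\ge3$ blocks.

*Every planar subset lies in a set.* We first show that distinct nets $u,v$ that are not neighbors alternate. Let $i=\varphi(u)$, $j=\varphi(v)$, and $\ell=\kappa(u,j)$.

*Case 1:* $v$ lies in no set of color $\ell$. This includes $\ell=0$. Then $u$ and $v$ form different groups on $K_{ij\ell}$, so they alternate.

*Case 2:* $v$ lies in a set of color $\ell$. Then $\ell\ge1$, and by the definition of $\kappa$, the net $u$ also lies in a set of color $\ell$. The two sets differ because $u$ and $v$ are not neighbors. Thus $u$ and $v$ alternate on $H_\ell$.

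By (T1), the nets of a planar subset $X$ are therefore pairwise neighbors. Take distinct $u,v\in X$ with common set $S$, and suppose that some $u'\in X$ is outside $S$. Choose sets $A\supseteq\{u,u'\}$ and $B\supseteq\{v,u'\}$. Both differ from $S$. They also differ from each other, since $S$ is the only set containing $u$ and $v$. This gives a short cycle, a contradiction. Hence $X\subseteq S$.

*Every set is planar.* Let $S$ have color $\ell_0$. We claim that each block other than $H_{\ell_0}$ is touched by at most one net of $S$.

Suppose two nets of $S$ touch $H_\ell$ with $\ell\ne\ell_0$. They lie in sets $A$ and $B$ of color $\ell$, both different from $S$. If $A=B$, the two nets have two common sets. If $A\ne B$, two sets of the same color intersect $S$. Both are impossible.

Suppose two nets of $S$ touch $K_{ij\ell}$. They are neighbors and so have different colors. One of them, $u$, must then be in the first part of (4.2), and the other, $v$, in the second. Thus $v$ is the neighbor of $u$ with color $j$, and $\ell=\kappa(u,j)=\ell_0$. But $v$ lies in the set $S$ of color $\ell_0$, contrary to (4.2). This proves the claim.

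Now draw the nets of $S$ as disjoint nested arcs alongside $H_{\ell_0}$. Consider any other block. If it is touched by a net of $S$, use (T2) to make it small and place it beside the arc of that net. Join its two terminals of that net to the arc by two short wires. If it is touched by no net of $S$, place it anywhere away from the wires. By the claim, no block has to serve two nets, so we obtain disjoint trees. Thus $S$ and all its subsets are planar. □

Given $\varepsilon\in(0,1/2]$, choose $\eta=1/\lceil5/\varepsilon\rceil$ and apply Lemma 3 to the system of Lemma 2. Since $\Delta\le\eta^{-20c_0-3}$ and $1/\eta\le\varepsilon^{-4}$, there are at most $\varepsilon^{-C}$ blocks, for an absolute constant $C$. The $k'$-planar subsets are exactly the subsets of $U'$ that can be covered by at most $k'$ sets, and $5\eta\le\varepsilon$.

Put $c=1/C$. For $b\ge2^C$, take $\varepsilon=b^{-c}$ and add blocks without terminals until there are exactly $b$. We obtain our main result.

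**Theorem 2:** *There is a constant $c>0$ such that the following holds for every sufficiently large fixed $b$. Given an integer $k$ and a routing problem with $b$ blocks and $n$ nets, it is NP-hard to distinguish between these cases:*

1) *all $n$ nets form a $k$-planar subset;*

2) *for every $k'$, every $k'$-planar subset has at most $(1-e^{-k'/k}+b^{-c})\,n$ nets.*

*This holds even if each net has at most $2b$ terminals and touches at least three blocks.* □

Taking $k'=k$ bounds the performance ratio. Moreover, in case 2), routing all the nets requires $e^{-k'/k}\le b^{-c}$, that is, $k'\ge ck\ln b$.

**Corollary:** *Assume P ≠ NP, and let $b$ be fixed and sufficiently large. On the problems of Theorem 2 with unit weights, no polynomial-time algorithm has performance ratio greater than $1-1/e+b^{-c}$, where $k$ is part of the input. No polynomial-time algorithm always routes all the nets, each in a single layer, with fewer than $c\ln b$ times the minimum number of layers.*

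Theorem 2 also determines the value of extra layers. The argument of [4, Lemma 1] applies at every iteration, so $k'$ rounds of peeling obtain a fraction at least $1-(1-1/k)^{k'}\ge1-e^{-k'/k}$ of the $k$-layer optimum. Unless P = NP, no point of this trade-off can be improved by more than $b^{-c}$.

## V. PERFORMANCE OF ITERATIVE PEELING ON THE HARD PROBLEMS

We now show that the Corollary has the correct dependence on $b$ for the class in which it was proved. Suppose that all weights are 1 and every net touches at least three blocks.

Let $X$ be a nonempty planar subset. In the tree of each net, keep only the subtree joining three terminals on distinct blocks, and contract each block to a point. This yields a simple bipartite planar graph with $|X|+b$ vertices and $3|X|$ edges. Euler's formula gives $3|X|\le2(|X|+b)-4$, so $|X|<2b$.

Peeling until no net remains is the greedy set-cover algorithm applied to the planar subsets. For sets of size at most $s$, that algorithm is within a factor $1+\ln s$ of the optimum [12]. Here the factor is at most $1+\ln2b$.

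Next consider $k$ rounds. Let $W^*$ be the optimum, let $w_i$ be the number of nets chosen in round $i$, and put
$$R_i=(W^*-w_1-\dots-w_i)/k .$$
Then $R_0\le2b$. We may assume $R_k>0$, since otherwise the solution is optimal. Before round $i$, some layer of an optimal solution still has at least $R_{i-1}$ unrouted nets. As $w_i$ is an integer, $w_i\ge\lceil R_{i-1}\rceil$. Consequently
$$\int_{R_k}^{R_0}\frac{d\tau}{\lceil\tau\rceil}\ \ge\ \sum_{i=1}^k\frac{R_{i-1}-R_i}{\lceil R_{i-1}\rceil}\ \ge\ 1 .$$
In particular, $R_0-R_k\ge1$ and $R_k\le R_0/e$.

The function $\lceil\tau\rceil-\tau$ has integral $1/2$ over every interval of length 1. Its integral over $[R_k,R_0]$ is thus at least $(R_0-R_k)/4\ge R_0/8$. Since $\tau\lceil\tau\rceil\le2bR_0$ on this interval,
$$\ln\frac{R_0}{R_k}=\int_{R_k}^{R_0}\frac{d\tau}{\lceil\tau\rceil}+\int_{R_k}^{R_0}\frac{\lceil\tau\rceil-\tau}{\tau\lceil\tau\rceil}\,d\tau\ \ge\ 1+\frac1{16b}.$$
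The algorithm obtains the fraction $1-R_k/R_0$ of the optimum, which gives the following.

**Theorem 3:** *For unit-weight problems with $b$ blocks in which every net touches at least three blocks, iterative peeling has performance ratio at least $1-e^{-1-1/(16b)}=1-1/e+\Omega(1/b)$. When continued until all nets are routed, it uses at most $1+\ln2b$ times the minimum number of layers.* □

On this class, unless P = NP, the best polynomial-time ratio is therefore $1-1/e+b^{-\Theta(1)}$, and the best factor for the number of layers is $\Theta(\log b)$.

## VI. CONCLUSIONS AND FUTURE EXTENSIONS

We have shown that, unless P = NP, the ratio $1-1/e$ of [4] is the best constant attainable in polynomial time under its original assumptions: multiterminal nets, an arbitrary number of layers, and any fixed number of blocks.

Our reductions let $k$ grow with the input, so they say nothing about the ratios of 75% and 70.4% for two and three layers. The number of terminals per net grows as the error term shrinks, and the bounds do not apply to two-terminal nets. Theorem 1 also needs weights, and we do not prove that it is tight. We would like to know whether $0.76803\ldots$ can be achieved in switchboxes, and what the correct exponent of $b$ is in the Corollary.

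*Historical Note:* The base system and Lemma 1 are a variant of Feige's reduction [9]. Lemma 2 combines sampling with the deletion of short cycles, a method due to Erdős [7] and used in reductions by Feder and Vardi [8]. Hardness of set cover was proved for bounded set size by Trevisan [15], and for sets that pairwise share at most one element by Kumar, Arya, and Ramesh [10]. The closest precedent for Theorem 2 is [2, Theorem 6.14], which also realizes bounded set systems geometrically, with dimension in the role that the number of blocks plays here.
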